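# Relative margins and learning in one round

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study learning a linear classifier with margin $1/W$ when each example belongs to a different user, who sends a single short or locally private message. For log-convex bounds on the moments of the projections, we determine the trade-off between the number of users and the error. The bounds match up to constant powers and one factor of the dimension, provided the dimension is large enough. The trade-off is governed by Carleman's series. On separable data and at small constant error, bounded projections (RMM) make polynomially many users sufficient, while a bounded mean square projection ($\mathbf{\Sigma}$-SVM) leaves the number at $\exp(\Theta(\sqrt W))$.

## 1 Introduction

A Support Vector Machine separates the examples by a hyperplane with a short weight vector. For $\mathbf x$ in the unit ball of $\mathbb R^m$, the conditions $y\mathbf w^\top\mathbf x\ge1$ and $\|\mathbf w\|\le W$ describe a margin of $1/W$. Shivaswamy and Jebara [15] argued that the margin should be compared with the spread of the projections $\mathbf w^\top\mathbf x$. Their Relative Margin Machine (RMM) bounds every projection, and their $\mathbf\Sigma$-SVM bounds the mean square. They showed that the three function classes are nested and bounded their Rademacher complexities. This leaves open whether the way the spread is measured can decide if learning is feasible at all.

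We show that it does when the data are collected in one round. In this model each user holds one example and sends one short or locally private message [10, 16]. Margin classifiers can be learned from polynomially many such messages if there are many rounds, or if unlabeled data are public [4, 5]. Without either, Dagan and Feldman [4] proved that error $1/2-W^{r-1}$ requires $\exp(\Omega(W^{2r/5}))$ users, for each $r\in(0,1)$. They gave no matching protocol.

We describe the spread by numbers $2\le b_1\le b_2\le\dots\le W$ such that $\mathbf E|\mathbf w^\top\mathbf x|^j\le b_1\cdots b_j$ for all $j$. Put

$$\Lambda_k:=\prod_{j=1}^k\frac{2W}{b_j},\qquad S_k:=\sum_{j=1}^k\frac1{\sqrt{b_j}},\qquad H_k:=\sum_{j=1}^k\frac1{b_j}.\tag{1}$$

Our main results, Theorems 15 and 16, say that with $\Lambda_k^{\Theta(1)}$ users the best error on separable data is of order $e^{-\Theta(S_k)}$. With arbitrary labels, the best excess over the margin error is of order $e^{-\Theta(H_k)}$. The upper bounds carry a further factor $m$, and the lower bounds require $m\ge20kW/b_1$.

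For a fixed spread $B\ge2$, a sufficiently small constant error and large $W$, the numbers of users are as follows, with the same provisos on $m$.

| Class | Separable data | Arbitrary labels |
|---|---|---|
| SVM | $\exp\Theta(\sqrt W)$ | $\exp\Theta(W)$ |
| $\mathbf\Sigma$-SVM | $\exp\Theta(\sqrt W)$ | $\exp\Theta(W)$ |
| RMM | $W^{\Theta(\sqrt B)}$ | $W^{\Theta(B)}$ |

There are two further consequences. First, on the unit ball the exponent $2r/5$ of [4], whose examples lie on a hypercube, improves to $r/2$, and this is optimal. Second, a fixed sequence of moment bounds either makes the problem polynomial at every fixed error or leaves it as hard as for the SVM at some fixed error. The dividing line is Carleman's condition: that of the Stieltjes moment problem for separable data, and that of the Hamburger problem for arbitrary labels. The lower bounds concern one-round protocols only, and we have not optimized the constants.

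Several ingredients come from earlier work. Our lower bound uses the moment matching and the two-block construction of [4], with a hidden direction as in [6]. Polynomial approximation is a standard tool for margin classifiers [11, 14] and for one-round private learning [18]. For agnostic learning of a fixed concept class under all distributions, one-round private complexity is characterized by a factorization norm [8, 9]. Weighted approximation and Carleman's condition have been used to study learning under assumptions on the marginal distribution [3, 12], whereas we constrain only one unknown projection. Lemmas 9 and 10 are finite versions of classical arguments on the moment problem [1, 13].

## 2 The function classes

Examples $(\mathbf x,y)$ are drawn from an unknown distribution $\mathcal D$, with $\mathbf x\in\mathbb R^m$, $\|\mathbf x\|\le1$ and $y\in\{\pm1\}$. We identify a linear function with its weight vector. Throughout, $W\ge32$ and $2\le B\le W$. The letters $c,C$ denote positive absolute constants.

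**Definition 1** $\mathcal F_W:=\{\mathbf w : \|\mathbf w\|\le W\}$.

**Definition 2**
$$\mathcal H_{W,B}:=\{\mathbf w\in\mathcal F_W : |\mathbf w^\top\mathbf x|\le B\text{ almost surely}\},$$
$$\mathcal G_{W,B}:=\{\mathbf w\in\mathcal F_W : \mathbf E(\mathbf w^\top\mathbf x)^2\le B^2\}.$$

Up to a factor $\sqrt2$ in the parameters, these are the SVM, RMM and $\mathbf\Sigma$-SVM classes of [15], with the distribution in place of the auxiliary sample used there. All three belong to one family.

**Definition 3** *A profile is a sequence $2\le b_1\le b_2\le\dots\le W$. Its class is*
$$\mathcal M_{W,b}:=\{\mathbf w\in\mathcal F_W : \mathbf E|\mathbf w^\top\mathbf x|^j\le b_1\cdots b_j\ \ \forall j\ge1\}.$$

**Lemma 4** *The classes $\mathcal H_{W,B}\subseteq\mathcal G_{W,B}\subseteq\mathcal F_W$ have the profiles $(B,B,\dots)$, $(B,B,W,W,\dots)$ and $(W,W,\dots)$. A nondecreasing sequence with entries above $W$ defines the same class as the profile $\min(b_j,W)$.*

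**Proof:** Since $|\mathbf w^\top\mathbf x|\le W$, each absolute moment is at most $W$ times the preceding one. Also, the $L_j$ norms increase to the essential supremum. ■

Write $L(\mathbf w):=\Pr[y\mathbf w^\top\mathbf x<1]$ for the margin error. We call $\mathcal D$ *separable* by a class if $L(\mathbf w)=0$ for some $\mathbf w$ in it.

**Definition 5** *In a one-round protocol, $n$ users hold independent examples from $\mathcal D$. Each sends a finite string, computed from that user's example, private randomness and public randomness. A server then outputs a classifier, possibly randomized. The protocol has capacity $\kappa$ if, for every user and every value of the public randomness,*
$$\sum_o\ \sup_{(\mathbf x,y)}\Pr[\text{message}=o\mid\mathbf x,y]\le\kappa.$$
*Its error is the probability of misclassifying a fresh example, averaged over the run of the protocol.*

Messages of $\ell$ bits have capacity $2^\ell$. A message is $\alpha$-locally private if changing the example changes the probability of each string by a factor of at most $e^\alpha$. Such messages have capacity $e^\alpha$. Our protocols send one $(\ln2)$-locally private bit per user, and our lower bounds hold for every capacity.

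## 3 Polynomials and the spread

This section solves two extremal problems on the real line. The solution of one will give a protocol, and that of the other will give hard distributions. Fix a profile and an integer $k\ge1$, and put $c_j:=b_j/32$.

### 3.1 Preliminaries

**Definition 6** *A loss polynomial is a real polynomial $p$ of degree at most $k$ with $p(t)\ge0$ and $p(t)+p(-t)\ge1$ for all real $t$. Its size is $\max_{[W/2,W]}p$.*

**Definition 7** *The law of a real variable $s$ is light if $r:=|s|-1$ lies in $[0,c_k]$ and $\mathbf E r^l\le c_1\cdots c_l$ for $1\le l\le k$. A matched pair consists of two light laws $P,Q$ with equal moments up to order $k$. Its overlap is the total mass of the largest measure dominated both by $P$ and by the reflection of $Q$ in the origin.*

**Lemma 8** *A light law satisfies $\mathbf E(a+r)^j\le\prod_{l=1}^j(a+c_l)$ for all $a\ge0$ and $j\ge1$. In particular, $\mathbf E|s|^j\le b_1\cdots b_j$.*

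**Proof:** Since $r\le c_k$, the bound on $\mathbf E r^l$ extends to $l>k$. Expand both sides in powers of $a$. Every product of $l$ of the numbers $c_1,\dots,c_j$ is at least $c_1\cdots c_l$, which gives the inequality. For the last claim take $a=1$ and use $1+c_l\le b_l$. ■

### 3.2 Decay and growth of polynomials

**Lemma 9** *Let $2\le b_1\le\dots\le b_k$ be any numbers, and put*
$$S:=\sum_{j=1}^k b_j^{-1/2},\qquad \Omega(t):=\sum_{j=0}^k\frac{t^j}{2^jb_1\cdots b_j}.$$
*There is a polynomial $T(t)=\prod_l(1-t/r_l)$ of degree at most $k/2$, with all $r_l\ge1$, such that*
$$T(t)^2\le12e^{-S/3}\,\Omega(t)\qquad\forall t\ge1.\tag2$$

**Proof:** We first prove an averaged version. Let $\mu$ be a probability measure with compact, infinite support in $[1,\infty)$ and with $\int t^jd\mu\le2^jb_1\cdots b_j$ for $j\le k$. Put $u=\pm\sqrt{2t-1}$, where $t\sim\mu$ and the sign is uniform. Then $|u|\ge1$. By symmetry, the orthonormal polynomials of $u$ satisfy
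$$u\pi_j=a_{j+1}\pi_{j+1}+a_j\pi_{j-1},\qquad \pi_0=1,\quad\pi_{-1}=0,\quad a_j>0.$$
The monic orthogonal polynomial of degree $j$ has norm $a_1\cdots a_j$, and this is at most the norm of $u^j$. As $u^2\le2t$, we get
$$\prod_{l\le j}\frac2{a_l}\ \ge\ \prod_{l\le j}b_l^{-1/2}\qquad(j\le k).\tag3$$

Let $\varphi(x)=\ln(1+e^x)$, $x_l=\ln(2/a_l)$ and $z_l=\ln b_l^{-1/2}$. By convexity, $\sum_l(\varphi(x_l)-\varphi(z_l))\ge\sum_l\varphi'(z_l)(x_l-z_l)$. The numbers $\varphi'(z_l)$ are positive and nonincreasing, so summation by parts and (3) show that the right side is nonnegative. Thus
$$\prod_{l\le k}(1+2/a_l)\ \ge\ \prod_{l\le k}(1+b_l^{-1/2})\ \ge\ e^{2S/3}.\tag4$$

Evaluate the recurrence at the imaginary unit, writing $\pi_j(\mathrm i)=\mathrm i^jy_j$. It becomes $y_j=a_{j+1}y_{j+1}-a_jy_{j-1}$. Multiplying by $y_j$ and summing gives
$$K_j:=\sum_{l\le j}y_l^2=a_{j+1}y_jy_{j+1}.$$
Therefore, for $j\ge1$,
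$$K_{j+1}\ge K_{j-1}+2y_jy_{j+1}\ge K_{j-1}(1+2/a_{j+1}).$$
Also $K_0=1$ and $K_1=1+a_1^{-2}\ge\frac12(1+2/a_1)$. Multiplying these inequalities and using (4) yields $K_k^2\ge K_kK_{k-1}\ge\frac12e^{2S/3}$.

The polynomial $f=K_k^{-1}\sum_{j\le k}\overline{\pi_j(\mathrm i)}\,\pi_j$ has $f(\mathrm i)=1$ and $\mathbf E|f(u)|^2=1/K_k$. Write $f(u)=f_0(u^2)+uf_1(u^2)$. The coefficients of $f_0$ are real and those of $f_1$ are purely imaginary. Since $|u|\ge1$, both $\mathbf E|f_0(u^2)|^2$ and $\mathbf E|f_1(u^2)|^2$ are at most $1/K_k$. For some $\iota\in\{0,1\}$ we have $|f_\iota(-1)|\ge1/2$. Then $T(t)=f_\iota(2t-1)/f_\iota(-1)$ is real, has degree at most $k/2$, and satisfies
$$T(0)=1,\qquad\int T^2d\mu\le4/K_k\le6e^{-S/3}.\tag5$$

We now pass to a pointwise bound. Let $\lambda$ be any probability measure on $[1,N]$, where $N\ge2$, and let $d\mu_0=d\lambda/\Omega$. This measure has mass at most one, and its $j$th moment is at most $2^jb_1\cdots b_j$ for $j\le k$. Complete $\mu_0/2$ to a probability measure $\mu$ by adding a multiple of the uniform law on $[1,2]$. Since $b_1\ge2$, the preceding argument applies to $\mu$. By (5), some $T$ has $\int(T^2/\Omega)\,d\lambda\le12e^{-S/3}$.

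This integral is convex in $T$ and linear and weakly continuous in $\lambda$, and the set of $\lambda$ is weakly compact. The minimax theorem therefore gives one $T$, with $T(0)=1$ and degree at most $k/2$, that satisfies (2) on $[1,N]$. The sets of such $T$ are compact and decrease with $N$, so they have a common element.

Finally, replace each complex root $r$ of this element by $\max(1,|r|)$, keeping the value at zero. This does not increase $|T|$ on $[1,\infty)$. ■

The next lemma is a converse. It shows that no polynomial can decay much faster than (2).

**Lemma 10** *Let $0<\beta_1\le\dots\le\beta_k$, $V(v):=\prod_j(1+v/\beta_j)$ and $\tau:=6\sum_j\beta_j^{-1/2}$. If $f$ has degree at most $k$ and $|f|\le V$ on $[0,\beta_k]$, then*
$$|f(-1)|\le e^\tau,\qquad |f(-2)-f(0)|\le\cosh(4\tau)-1.$$

**Proof:** For $v\ge\beta_k$, Appendix A gives $|f(v)|\le V(\beta_k)(4v/\beta_k)^k\le V(8v)$. Hence $|f(v)|\le V(8v)$ for all $v\ge0$. It follows that the rational function
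$$f(\zeta^2)\Big/\prod_j\Big(1-\mathrm i\zeta\sqrt{8/\beta_j}\Big)^2$$
has modulus at most one on the real axis. It is bounded at infinity and has no poles in the upper half-plane, so the maximum principle gives the same bound there. As $f(\zeta^2)$ is even, $|f(\zeta^2)|\le e^{\tau|\zeta|}$ for every complex $\zeta$. Taking $\zeta=\mathrm i$ proves the first claim.

By Cauchy's estimate on the circle of radius $l/\tau$, the coefficient of $\zeta^l$ in $f(\zeta^2)$ has modulus at most $(e\tau/l)^l\le(e\tau)^l/l!$. Sum over even $l\ge2$ at $|\zeta|=\sqrt2$, and use $\sqrt2e\le4$. ■

### 3.3 Loss polynomials and matched pairs for the function classes

**Theorem 11** *There are loss polynomials $p_1,p_2$ of size at most $8\Lambda_k$ such that, for every $\mathcal D$ and every $\mathbf w\in\mathcal M_{W,b}$, the variable $s=y\mathbf w^\top\mathbf x$ satisfies:*

*(a) $\mathbf E\,p_1(s)\le12e^{-S_k/3}$ if $L(\mathbf w)=0$;*

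*(b) $\mathbf E\,p_2(s)\le L(\mathbf w)+450e^{-H_k/12}$.*

**Proof:** (a) Take $p_1=T^2/2$ with $T$ from Lemma 9. The even coefficients of $T$ are nonnegative, so $T(t)+T(-t)\ge2$. Thus $p_1$ is a loss polynomial. The claims follow from (2), because $\mathbf E\,\Omega(s)\le2$ and $\Omega(W)\le\Lambda_k$.

(b) If $450e^{-H_k/12}\ge1$, take $p_2=1/2$. Otherwise $k\ge4$, and we apply Lemma 9 to the numbers $b_4^2,b_8^2,\dots,b_{4k'}^2$, where $k'=\lfloor k/4\rfloor$. Let $S,\Omega,T$ refer to this application. Then $S\ge H_k/4-3/8$, so
$$\delta:=12e^{-S/3}\le14e^{-H_k/12}\le1/4.$$

Put $R=T^2$ and $\rho=2\sum_l1/r_l$. On $[0,1]$ we have $1-\rho t\le R(t)\le e^{-\rho t}$. Since $R(1)\le2\delta\le1/2$, it follows that $\rho\ge1/2$. Define the polynomials
$$q(u):=\frac{R(u^2)(1-R(u^2))}{u^2},\qquad A(t):=\frac{\int_0^tq(u)\,du}{\int_0^1q(u)\,du}.$$
We have $q\ge0$ on $[-1,1]$ and $q\ge\rho/4$ on $[0,(2\rho)^{-1/2}]$. Hence the denominator is at least $1/8$. The polynomial $A$ is odd, and $|A|\le1$ on $[-1,1]$. For $|u|\ge1$, (2) gives $|q(u)|\le\delta\,\Omega(u^2)^2/u^2$. Since $\Omega$ increases on $[0,\infty)$,
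$$|A(t)-\operatorname{sign}t|\le8\delta\,\Omega(t^2)^2\qquad(|t|\ge1).$$

It follows that
$$p_2(t):=\tfrac12(1-A(t))+4\delta\,\Omega(t^2)^2$$
is a loss polynomial, of degree at most $4k'$, and that $p_2(t)\le\mathbf 1[t<1]+8\delta\,\Omega(t^2)^2$.

The $L_2$ norm of $s^{2j}$ is at most $b_4^2b_8^2\cdots b_{4j}^2$. Minkowski's inequality therefore gives $\mathbf E\,\Omega(s^2)^2\le4$, and so $\mathbf E\,p_2(s)\le L(\mathbf w)+32\delta$. The size of $p_2$ is at most $2\,\Omega(W^2)^2\le8\prod_{j\le k'}(W/b_{4j})^4\le8\Lambda_k$. ■

**Theorem 12**

*(a) There is a matched pair with overlap at least $\operatorname{sech}(136S_k)$ and with $P(s<1)=0$.*

*(b) There is a matched pair with overlap $1$ and with $P(s<1)\le\frac12-\frac16e^{-192H_k}$.*

**Proof:** (a) Use Lemma 10 with $\beta_j=c_j$, so that $4\tau\le136S_k$. Put $\eta=\operatorname{sech}(136S_k)$. On polynomials of degree at most $k$, with the norm $\max_{[0,c_k]}|f|/V$, the functional $f\mapsto f(-2)-f(0)$ has norm at most $1/\eta-1$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure $\nu$ on $[0,c_k]$ with
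$$\int V\,d|\nu|\le1/\eta-1.$$

The positive and negative parts of $\nu$ have the same mass $a\le1/\eta-1$. Let $\nu^+$ and $\nu^-$ be their images under $s=1+v$. With $\delta_s$ denoting a point mass, define
$$P:=\eta\nu^++(1-\eta a)\delta_1,\qquad Q:=\eta\nu^-+\eta\delta_{-1}+(1-\eta a-\eta)\delta_1.$$
These are probability measures, and their moments agree up to order $k$. They are light because $v^l\le c_1\cdots c_lV(v)$ for $l\le k$. Finally, $P(\{1\})\ge\eta$ and $Q(\{-1\})=\eta$.

(b) Use Lemma 10 with $\beta_j=c_j^2$, so that $\tau=192H_k$. Let $I=[1,(1+c_k^2)^{1/2}]$ and $\omega(s)=V(s^2-1)^{1/2}$.

Suppose an odd polynomial $q$ of degree at most $k$ has $|1-q|\le\epsilon\omega$ on $I$, where $\epsilon\le1$. Then $1-q(s)^2=f(s^2-1)$ for a polynomial $f$ of degree at most $k$. It satisfies $|f|\le3\epsilon V$ on $[0,c_k^2]$ and $f(-1)=1$. Lemma 10 forces $\epsilon\ge e^{-\tau}/3$.

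By duality, there is a signed measure $\nu=\nu^+-\nu^-$ on $I$ that annihilates the odd polynomials of degree at most $k$ and satisfies
$$\int\omega\,d|\nu|\le1,\qquad\nu(I)\ge e^{-\tau}/3.$$
Let $P$ be the sum of $\nu^+$ and the reflection of $\nu^-$, completed to a probability measure by equal masses at $1$ and $-1$. Let $Q$ be the reflection of $P$.

The odd moments of $P$ vanish up to order $k$, so $P$ and $Q$ have equal moments up to that order. Both are light, because on $I$ we have $s-1\le\sqrt{s^2-1}\le c_k$ and $(s^2-1)^{l/2}\le c_1\cdots c_l\,\omega(s)$. Finally, $P(s<1)=(1-\nu(I))/2$. ■

## 4 Generalization bounds

We first prove two generic results, which turn a loss polynomial into a protocol and a matched pair into a lower bound. We then substitute the constructions of Section 3.

**Theorem 13** *Let $p$ be a loss polynomial of size $M$. There is a one-round protocol, with one $(\ln2)$-locally private bit per user, whose error on every $\mathcal D$ is at most*
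$$\min_{\mathbf w\in\mathcal F_W}\mathbf E\,p(y\mathbf w^\top\mathbf x)+C\,30^kM\sqrt{m/n}.$$
*With $m^k$ in place of $m$, the same bound holds for a server that solves one semi-definite program of size $(m+1)^{O(k)}$.*

**Proof:** Put $\mathbf z=y\mathbf x$ and
$$\psi(\mathbf z):=(k+1)^{-1/2}(1,\mathbf z,\mathbf z^{\otimes2},\dots,\mathbf z^{\otimes k}),$$
so that $\|\psi(\mathbf z)\|\le1$. We estimate the mean of $\psi$ by a one-bit variant of the method of [7]. User $i$ is assigned an independent public standard Gaussian vector $\mathbf g_i$. The user sends $\sigma_i\in\{\pm1\}$ with conditional mean $\frac13\|\psi(\mathbf z_i)\|\operatorname{sign}(\mathbf g_i^\top\psi(\mathbf z_i))$. Each value has probability between $1/3$ and $2/3$, which gives the privacy. The vector
$$\hat\psi:=\frac{3\sqrt{\pi/2}}n\sum_{i=1}^n\sigma_i\mathbf g_i$$
has mean $\mathbf E\psi$. For fixed $\mathbf a$ we have $|\sigma_i\mathbf a^\top\mathbf g_i|=|\mathbf a^\top\mathbf g_i|$. Hence $\mathbf a^\top(\hat\psi-\mathbf E\psi)$ is sub-Gaussian with parameter $C\|\mathbf a\|/\sqrt n$.

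Write $p(t)=\sum_j\gamma_jt^j$ and $N^2=\sum_j\gamma_j^2W^{2j}$. By Appendix A, $|p|\le15^kM$ on the complex circle of radius $W$. Parseval's identity gives $N\le15^kM$. The vector $\mathbf a(\mathbf w):=\sqrt{k+1}\,(\gamma_j\mathbf w^{\otimes j})_{j\le k}$ satisfies $\mathbf a(\mathbf w)^\top\psi(\mathbf z)=p(\mathbf w^\top\mathbf z)$. On $\mathcal F_W$, its norm is at most $\sqrt{k+1}\,N$ and its Lipschitz constant is at most $k\sqrt{k+1}\,N/W$. Dudley's entropy bound for an $m$-dimensional ball [17, Chapter 8] gives
$$\mathbf E\sup_{\mathbf w\in\mathcal F_W}\big|\mathbf a(\mathbf w)^\top(\hat\psi-\mathbf E\psi)\big|\le Ck^{3/2}N\sqrt{m/n}.\tag6$$

The server chooses $\hat{\mathbf w}\in\mathcal F_W$ to minimize $\mathbf a(\mathbf w)^\top\hat\psi$ and sets $F(\mathbf x)=p(\hat{\mathbf w}^\top\mathbf x)$. It predicts $+1$ with probability $F(-\mathbf x)/(F(\mathbf x)+F(-\mathbf x))$. The denominator is at least one, so the probability of a mistake on $(\mathbf x,y)$ is at most $F(y\mathbf x)$. The bound follows from (6) and $k^{3/2}\le2^k$.

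For the second claim, the server minimizes $\mathbf a^\top\hat\psi$ over a larger set. It allows every $\mathbf a$ with $\|\mathbf a\|\le\sqrt{k+1}\,N$ such that $F:=\mathbf a^\top\psi$ and $F(\mathbf x)+F(-\mathbf x)-1$ are sums of squares. This is a semi-definite program. Every $\mathbf a(\mathbf w)$ with $\mathbf w\in\mathcal F_W$ is feasible, since nonnegative univariate polynomials are sums of squares. The prediction rule is unchanged. In place of (6), use the Cauchy–Schwarz inequality and $\mathbf E\|\hat\psi-\mathbf E\psi\|\le C\sqrt{(k+1)m^k/n}$. ■

The users need to know only $k$. The same messages therefore serve every profile, with or without label noise.

**Theorem 14** *Let $P,Q$ be a matched pair with overlap $\theta$, and let $m\ge20kW/b_1$. For every one-round protocol with $n$ users and capacity $\kappa$, there are $\mathcal D$ and $\mathbf w\in\mathcal M_{W,b}$ such that $y\mathbf w^\top\mathbf x$ has law $P$ and the error of the protocol is at least*
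$$\frac{\theta^2}2\left(1-2n\kappa\Lambda_k^{-1/2}\right).$$

**Proof:** Let $d=\lfloor m/2\rfloor$, so that $d-1\ge8kW/b_1$. For a unit vector $\mathbf u\in\mathbb R^d$, define a law $P_{\mathbf u}$ on the unit sphere in two steps. Draw $s\sim P$, and then draw $\mathbf z$ uniformly subject to $\mathbf u^\top\mathbf z=t:=\sqrt2s/W$. Lightness ensures that $|t|<1$. Define $Q_{\mathbf u}$ in the same way.

We claim that for uniform $\mathbf u$ and every measurable $\phi$ with $|\phi|\le1$,
$$\mathbf E_{\mathbf u}\left|\int\phi\,dP_{\mathbf u}-\int\phi\,dQ_{\mathbf u}\right|\le2\Lambda_k^{-1/2}.\tag7$$
View the difference as a function of $\mathbf u$. By Appendix B, it is obtained from $\phi$ by multiplying the spherical harmonics of degree $l$ by $\int G_l(t)\,d(P-Q)$. This multiplier vanishes for $l\le k$. For $l>k$, Appendix B and Lemma 8 show that under either law
$$\mathbf E|G_l(t)|\le\mathbf E\left(|t|+\sqrt{\frac{b_1}{8W}}\right)^k\le\prod_{j\le k}\left(\frac{\sqrt2}W+\frac{\sqrt2c_j}W+\sqrt{\frac{b_1}{8W}}\right).$$
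Because $W\ge32$ and $2\le b_1\le b_j\le W$, the three terms in the $j$th factor are at most $\frac14$, $\frac1{16}$ and $\frac12$ times $\sqrt{b_j/(2W)}$. Every multiplier thus has modulus at most $2\Lambda_k^{-1/2}$. Parseval's identity and the Cauchy–Schwarz inequality give (7).

Now take independent uniform unit vectors $\mathbf u,\mathbf v$. Let $y$ be a uniform sign, and put $\mathbf x=y\mathbf z$ with $\mathbf z=(\mathbf z_1,\mathbf z_2)/\sqrt2$, padded by a zero if $m$ is odd. Independently of $y$, draw
$$(\mathbf z_1,\mathbf z_2)\sim P_{\mathbf u}\otimes Q_{\mathbf v}\ \text{ under }\mathcal D_0,\qquad(\mathbf z_1,\mathbf z_2)\sim Q_{\mathbf u}\otimes P_{\mathbf v}\ \text{ under }\mathcal D_1.$$
The weight vectors are $W(\mathbf u,\mathbf 0)$ and $W(\mathbf 0,\mathbf v)$ respectively. In both cases $y\mathbf w^\top\mathbf x\sim P$, so $\mathbf w\in\mathcal M_{W,b}$ by Lemma 8.

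For a given classifier, let $e(\mathbf z)$ be its probability of a mistake conditional on $\mathbf z$. Then $e(\mathbf z)+e(-\mathbf z)=1$. The law of $\mathbf z$ under $\mathcal D_0$ and the law of $-\mathbf z$ under $\mathcal D_1$ dominate a common measure of mass $\theta^2$. Hence the errors of any classifier on $\mathcal D_0$ and $\mathcal D_1$ sum to at least $\theta^2$.

It remains to compare the messages. Fix the public randomness, a user and a string $o$. Let $M_o$ be the supremum over examples of the probability that the user sends $o$. Pass from $\mathcal D_0$ to $\mathcal D_1$ through $Q_{\mathbf u}\otimes Q_{\mathbf v}$. At each of the two steps, integrate out $y$ and the unchanged block, and apply (7). On average over $\mathbf u,\mathbf v$, the probability of $o$ changes by at most $4M_o\Lambda_k^{-1/2}$.

Given the public randomness, the messages are independent. Summing over strings and users, the total variation distance between the server's two views is at most $2n\kappa\Lambda_k^{-1/2}$ on average. Fix $\mathbf u,\mathbf v$ for which this bound holds. The two runs can then be coupled to output the same classifier with probability at least $1-2n\kappa\Lambda_k^{-1/2}$. So one of $\mathcal D_0,\mathcal D_1$ has the stated error. ■

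We can now state the main results, in the notation of (1).

**Theorem 15 (separable data)** *Let $W\ge32$, let $b$ be any profile and let $k\ge1$.*

*(a) With $n\ge Cm\Lambda_k^{14}$ users, the protocol of Theorem 13 achieves error at most $13e^{-S_k/3}$ on every distribution separable by $\mathcal M_{W,b}$.*

*(b) If $m\ge20kW/b_1$, every one-round protocol with $n$ users and capacity $\kappa$ has, on some such distribution, error at least*
$$\tfrac12\operatorname{sech}^2(136S_k)\left(1-2n\kappa\Lambda_k^{-1/2}\right).$$

**Theorem 16 (arbitrary labels)** *In the same setting, let the excess error be the error minus $\inf_{\mathbf w\in\mathcal M_{W,b}}L(\mathbf w)$.*

*(a) With $n\ge Cm\Lambda_k^{14}$ users, the protocol of Theorem 13 achieves excess error at most $451e^{-H_k/12}$ on every distribution.*

*(b) If $m\ge20kW/b_1$, every one-round protocol with $n$ users and capacity $\kappa$ has, on some distribution, excess error at least*
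$$\tfrac16e^{-192H_k}-n\kappa\Lambda_k^{-1/2}.$$

**Proof of both theorems:** For (a), combine Theorems 11 and 13. Since $\Lambda_k\ge2^k$, the estimation term is at most $C\Lambda_k^6\sqrt{m/n}$. For the stated $n$ this is at most $1/\Lambda_k$, which is smaller than both $e^{-S_k/3}$ and $e^{-H_k/12}$. For (b), combine Theorems 12 and 14. ■

In the corollaries, the accuracy $\epsilon$ refers to the error for separable data and to the excess error for arbitrary labels. We start with the RMM class, which for $B=W$ is the SVM class.

**Corollary 17** *Let $W\ge C$, $\epsilon\le1/24$ and $\sqrt B\ln(1/\epsilon)\ge C$. Put $\ell=\sqrt B\ln(1/\epsilon)$ for separable data and $\ell=B\ln(1/\epsilon)$ for arbitrary labels. To learn $\mathcal H_{W,B}$ to accuracy $\epsilon$ in one round, $m(2W/B)^{C\ell}$ users suffice. If $m\ge\ell W/B$, then $n\kappa\ge(2W/B)^{c\ell}$ is necessary.*

**Proof:** Here $\Lambda_k=(2W/B)^k$, $S_k=k/\sqrt B$ and $H_k=k/B$. For the upper bounds take $k=\lceil C\ell\rceil$.

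For the separable lower bound take $k=\lfloor\sqrt B\ln(1/(4\epsilon))/272\rfloor$. Theorem 15(b) gives $n\kappa\ge\Lambda_k^{1/2}/4$. For arbitrary labels take $k=\lfloor B\ln(1/(12\epsilon))/192\rfloor$. Theorem 16(b) gives $n\kappa\ge\epsilon\Lambda_k^{1/2}$. The factor $\epsilon$ is absorbed for large $W$, because $B\ln(2W/B)\ge2\ln W$. ■

The next corollary settles the exponent in the regime considered in [4].

**Corollary 18** *Fix $r\in(0,1)$ and let $W$ be sufficiently large. To reach error $1/2-W^{r-1}$ in one round on all distributions separable by $\mathcal F_W$, $m\exp(CW^{r/2})$ users suffice. If $m\ge W^{r/2}$, then $n\kappa\ge\exp(cW^{r/2})$ is necessary.*

**Proof:** Take $k=\lfloor W^{r/2}/136\rfloor$ in Theorem 15(b). Since $\operatorname{sech}^2x\ge1-x^2$, the required error forces $n\kappa\ge\frac12W^{r-1}2^{k/2}$.

For the upper bound, let $k=2\lceil2W^{r/2}\rceil$. Let $T$ be the Chebyshev polynomial of degree $k/2$ for the interval $[1,W]$, normalized by $T(0)=1$. Its roots are positive, so $T^2/2$ is a loss polynomial. On $[1,W]$, for large $W$,
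$$T^2/2\le\tfrac12\operatorname{sech}^2(k/\sqrt W)\le\tfrac12-2W^{r-1}.$$
Now apply Theorem 13. ■

Finally, we hold the constraint on the spread fixed and let the margin tend to zero.

**Corollary 19** *Fix a nondecreasing sequence $b_j\in[2,\infty]$. Consider one-round learning of distributions separable by $\mathcal M_{W,b}$, with bounded capacity, as $W\to\infty$.*

*(a) If $\sum_jb_j^{-1/2}=\infty$, every fixed accuracy is reached with $\operatorname{poly}(m,W)$ users and a semi-definite program of polynomial size.*

*(b) If $\sum_jb_j^{-1/2}<\infty$, there is a fixed positive accuracy that requires $\exp(\Omega(\sqrt W))$ users whenever $m\ge10W^{3/2}$. For this accuracy, $m\exp(O(\sqrt W))$ users suffice.*

*For arbitrary labels the same statements hold with the series $\sum_j1/b_j$, with $W$ in place of $\sqrt W$, and with $m\ge10W^2$.*

**Proof:** Use the profile $\min(b_j,W)$ of Lemma 4. In case (a), choose $k$ independently of $W$ so that $13e^{-S_k/3}\le\epsilon$. Then $\Lambda_k\le W^k$, and the second part of Theorem 13 applies with the polynomial of Theorem 11(a).

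In case (b), take $k=\lfloor\sqrt W\rfloor$. Then $S_k\le1+\sum_jb_j^{-1/2}$ stays bounded, while $\Lambda_k\ge2^k$. Theorem 15(b) gives the lower bound, and Corollary 17 with $B=W$ gives the upper bound.

For arbitrary labels, use Theorem 11(b) in case (a), and Theorem 16(b) with $k=\lfloor W\rfloor$ in case (b). ■

For example, the sequence $b_j=Bj^a$ corresponds to projections with tails of the form $\exp(-t^{1/a})$, up to scale. The problem is polynomial exactly when $a\le2$ for separable data, and exactly when $a\le1$ for arbitrary labels.

The RMM constraint makes both series diverge. The $\mathbf\Sigma$-SVM constraint makes both converge, as does any constraint on finitely many moments. This gives the table in Section 1.

## A Bernstein's growth inequality

If $q$ has degree at most $k$, then for every complex $\zeta$,
$$|q(\zeta)|\le(2|\zeta|+1)^k\max_{[-1,1]}|q|.$$
To see this, write $\zeta=(\omega+\omega^{-1})/2$ with $|\omega|\ge1$, so that $|\omega|\le2|\zeta|+1$. Then apply the maximum principle to $\omega^{-k}q((\omega+\omega^{-1})/2)$ outside the unit disc.

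## B A property of spherical averages

Let $d\ge3$ and $|t|<1$. Given a function $\phi$ on the unit sphere of $\mathbb R^d$, form the function whose value at $\mathbf u$ is the average of $\phi$ over the unit vectors $\mathbf z$ with $\mathbf u^\top\mathbf z=t$. By the Funk–Hecke formula and Laplace's integral representation [2, Chapter 2], this operation multiplies the spherical harmonics of degree $l$ by
$$G_l(t)=\mathbf E\left(t+\mathrm i\sqrt{1-t^2}\,\xi\right)^l.$$
Here $\xi$ is one coordinate of a uniform unit vector in $\mathbb R^{d-1}$, and $G_l$ is a polynomial of degree $l$.

The quantity in parentheses has modulus at most $\min(1,|t|+|\xi|)$. Moreover,
$$\mathbf E\xi^{2k}\le\frac{(2k-1)!!}{(d-1)^k}\le\left(\frac k{d-1}\right)^k.$$
Minkowski's inequality therefore gives
$$|G_l(t)|\le\left(|t|+\sqrt{k/(d-1)}\right)^k\qquad\forall\, l\ge k.$$
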